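\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\CP}{\mathcal{C}^*}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\title{\large\textbf{Completely positive formulations of order $n^{3/2+o(1)}$ for the three-index polytope of the Discrete Ordered Median Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how far the matrix of order $3n^2+4n$ in Puerto's completely positive formulation of the Discrete Ordered Median Problem (DOMP) can be reduced. We consider the standard problem with $n$ sites and $p$ facilities, and formulations that project onto its three-index (client, facility, position) polytope. For every instance we construct such a formulation of order $n^{3/2}\exp(O(\sqrt{\log n\log\log n}))$. Like Puerto's, it lifts each solution to a rank-one matrix and reads each three-index variable from one entry. For every cost matrix, $n/3\le p\le 2n/3$ and large $n$, all formulations have order at least $n^{3/2}/4$, and those with the two properties just mentioned have order at least $n^{3/2}\exp(\frac19\sqrt{\log n})$. Their optimal order in this range is therefore $n^{3/2}\exp((\log n)^{1/2+o(1)})$. The extra factor disappears if an arbitrarily small error is allowed.
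\end{abstract}

\section{Introduction}
In the Discrete Ordered Median Problem (DOMP) one opens $p$ facilities among $n$ sites, sorts the service costs of the clients, and minimizes a weighted sum of the sorted costs. The quadratic model of \citet{Nickel} uses allocation variables $X_{j\ell}$ and ordering variables $P_{jk}$, and its objective is linear in the $n^3$ products $z_{j\ell k}=X_{j\ell}P_{jk}$. These products are the variables of the three-index models of \citet{Boland} and \citet{Labbe}. Their convex hull $\PP$ depends on the costs only through their ranking. One description of $\PP$ thus serves all weights and all costs with that ranking.

\citet{Puerto}, building on \citet{Burer}, wrote DOMP as a linear problem over the cone $\CP_m=\operatorname{cone}\{\phi\phi^T:\phi\in\mathbb R^m_+\}$ of completely positive matrices, with $m=3n^2+4n$. (Remark \ref{rem:puerto} records a small correction.) In that formulation each solution lifts to a rank-one matrix and each $z_{j\ell k}$ is an entry of the matrix. We call formulations of this kind \emph{product formulations}. The general constructions of \citet{Burer} and \citet{FMPT}, applied directly to the three-index variables, use a row for each variable and give order at least $n^3$. We know of no earlier formulation of $\PP$ of subquadratic order.

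Our aim is to find the smallest possible order. We treat the standard problem, without Puerto's additional interaction costs, and prove the following. Logarithms are natural unless a base is shown.
\begin{enumerate}
\item Every instance has an exact product formulation of order $n^{3/2}\exp(O(\sqrt{\log n\log\log n}))$ (Theorem \ref{th:upper}).
\item For every cost matrix, $n/3\le p\le2n/3$ and large $n$, each completely positive formulation of $\PP$ has order at least $n^{3/2}/4$ (Theorem \ref{th:dim}). Each product formulation has order at least $n^{3/2}\exp(\frac19\sqrt{\log n})$ (Theorem \ref{th:lower}).
\item If the vertices of $\PP$ may be moved by some $\varepsilon>0$, however small, then order $O(n^{3/2})$ is attained in product form, with coefficients depending on $\varepsilon$ (Theorem \ref{th:approx}).
\end{enumerate}
The lower bounds concern descriptions of $\PP$. They do not cover programs that only reproduce the optimal value of an instance.

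The subpolynomial factor comes from sorting. A product formulation is a graph with one edge for each triple $(j,\ell,k)$, in which the edges of each solution induce no further edge. Dense graphs with large induced matchings were obtained by \citet{RS} from the spheres of \citet{Behrend}; see also \citet{AMS}. Those graphs provide one partition of the edges into induced matchings. Here every increasing sequence of (rank, position) pairs must be induced. We achieve this by using Behrend's idea at many scales, as \citet{FSY} do to avoid approximate progressions. The lower bound shows that a loss at each scale cannot be avoided. It is related to the porosity arguments of \citet{FraserSaitoYu} and \citet{FSY}, and its one-scale step resembles the overlap counting of \citet{FHS}.

Section \ref{s:def} defines the formulations and provides two building blocks. Section \ref{s:upper} contains the constructions and Section \ref{s:lower} the lower bounds. Section \ref{s:remarks} discusses what remains open.

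\section{Definitions and formulations of the problem}\label{s:def}
\subsection{The problem and its three-index polytope}
Write $S=\{1,\dots,n\}$ and fix $1\le p<n$. The cost of serving client $j$ from site $\ell$ is $c_{j\ell}\ge0$, with $c_{jj}=0$. Number the pairs $(j,\ell)$ from $1$ to $n^2$ by nondecreasing cost, placing the $n$ diagonal pairs first and breaking other ties arbitrarily. The number $R_{j\ell}$ given to a pair is its \emph{rank}.

An \emph{allocation} is a map $a:S\to S$ with $|a(S)|=p$ and $a(\ell)=\ell$ for $\ell\in a(S)$. A \emph{cell} is a triple $\omega=(j,\ell,k)\in S^3$. It has client $j$, facility $\ell$, position $k$ and rank $R_{j\ell}$. We say that $a$ \emph{uses} $\omega$ if $a(j)=\ell$ and $R_{j\ell}$ is the $k$-th smallest of $R_{1,a(1)},\dots,R_{n,a(n)}$. Let $z(a)$ be the indicator vector of the cells used by $a$, and put
\[
\PP=\conv\{z(a):a\text{ is an allocation}\}.
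\]
Sending each client to a cheapest open facility increases none of the sorted costs. Hence, for weights $\lambda\ge0$, DOMP is the problem of minimizing $\sum_{j,\ell,k}\lambda_kc_{j\ell}z_{j\ell k}$ over $\PP$. The variables $X_{j\ell}$ and $P_{jk}$ are sums of coordinates of $z$.

\begin{defn}\label{def:form}
A \emph{completely positive formulation} of $\PP$ of order $m$ consists of an affine space $\mathcal A$ of symmetric $m\times m$ matrices and a linear map $\pi$ with $\pi(\mathcal A\cap\CP_m)=\PP$. It is a \emph{product formulation} if, in addition,
\begin{enumerate}
\item[(a)] each coordinate of $\pi(\Phi)$ is a fixed positive multiple of a fixed entry of $\Phi$, and
\item[(b)] each $z(a)$ is the image of a rank-one matrix in $\mathcal A\cap\CP_m$.
\end{enumerate}
\end{defn}

\begin{rem}\label{rem:puerto}
Problem MIQP1-DOMP of \citet{Puerto} takes the location variables $\mathcal O_\ell$ to be continuous and also aggregates the linking constraints into $\sum_jX_{j\ell}\le(n-p+1)\mathcal O_\ell$. These two simplifications cannot be combined. Since $p(n-p+1)\ge n$, the point with $X=P=I$, $\mathcal O_\ell=p/n$ and $W=0$ is feasible and has ordered median value zero. Adding the equations $\mathcal O_\ell=X_{\ell\ell}$ repairs the model without changing the order of the matrix. If ranks then replace costs in the constraints, to break ties, the proof of Theorem 3.1 of that paper gives a product formulation of $\PP$.
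\end{rem}

\subsection{Allocation and sorting as a small mixed-binary system}
A \emph{system} is a finite set of linear equations and inequalities in variables that are either binary or confined to $[0,1]$. Its \emph{size} is the number of variables plus the number of inequalities. The next lemma is the bounded case of the theorem of \citet{Burer}, with its short proof.

\begin{lemma}\label{lem:burer}
For a feasible system of size $N$ there are $m\le2N+1$ and an affine space $\mathcal A$ such that $\mathcal A\cap\CP_m$ is the convex hull of the matrices $\phi\phi^T$, where $\phi=(1,x,\text{slacks of }x)$ and $x$ ranges over the solutions.
\end{lemma}
\begin{proof}
Give a slack to each inequality and to each bound $x_i\le1$. Homogenize the resulting equations as $w^T\phi=0$, using the coordinate $\phi_0$. Define $\mathcal A$ by $\Phi_{00}=1$, by $w^T\Phi w=0$ for each such $w$, and by $\Phi_{ii}=\Phi_{0i}$ for binary $x_i$. The stated matrices lie in $\mathcal A\cap\CP_m$.

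Conversely, write $\Phi\in\mathcal A\cap\CP_m$ as a sum of terms $\phi\phi^T$ with $\phi\ge0$. Each term satisfies all equations $w^T\phi=0$, and so vanishes if $\phi_0=0$. Thus $\Phi$ is a convex combination of terms with $\phi_0=1$. For binary $x_i$, the nonnegative quantity $x_i(1-x_i)$ has mean zero, so it vanishes in every term.
\end{proof}

The product $w=bx$ of a binary variable $b$ and a variable $x\in[0,1]$ is described by $w\ge0$, $w\le b$, $w\le x$ and $w\ge b+x-1$. In particular, a Boolean circuit with $N$ gates is a system of size $O(N)$. We represent integers by their binary digits and use two standard circuits, acting on polynomially many records of $O(\log n)$ bits.

\emph{Sorting} $N$ records takes $O(N\log^3n)$ gates \citep{Batcher}.

\emph{Tabulation} takes $n$ records with keys in $\{1,\dots,N\}$, where $N\ge n$. For each possible key it outputs a bit telling whether that key occurs, together with a record having that key (or zeros). It also takes $O(N\log^3n)$ gates. To see this, add one dummy record for each key and sort by key, with the dummy first among equal keys. Let each dummy copy its successor if their keys agree. Then sort the dummies to the front, in order of key.

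\begin{lemma}\label{lem:system}
There is a system of size $O(n^{3/2})$ whose solutions correspond to the allocations and which contains, for each $k$, the binary digits of the rank used in position $k$.
\end{lemma}
\begin{proof}
Let $s=\lceil\sqrt n\rceil$ and set $R_{j\ell}=0$ for $\ell>n$. For each client $j$ take binary variables $U_{j\mu},V_{j\nu}$, $0\le\mu,\nu<s$, and nonnegative integers $a_j\le n$ and $r_j\le n^2$. Impose
\begin{gather*}
\sum_\mu U_{j\mu}=\sum_\nu V_{j\nu}=1,\qquad a_j=1+s\sum_\mu\mu U_{j\mu}+\sum_\nu\nu V_{j\nu},\\
\Bigl|r_j-\sum_\nu R_{j,1+s\mu+\nu}V_{j\nu}\Bigr|\le n^2(1-U_{j\mu}),\qquad 0\le\mu<s.
\end{gather*}
These constraints say exactly that $a_j\in S$ and $r_j=R_{j,a_j}$, and their total size is $O(ns)$. Tabulate the keys $a_j$ to obtain the indicator vector $\mathcal O$ of their image. Impose $\sum_\ell\mathcal O_\ell=p$ and $|a_\ell-\ell|\le n(1-\mathcal O_\ell)$. Finally, sort the $r_j$. These steps add $O(n\log^3n)$ to the size.
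\end{proof}

\section{A smaller completely positive reformulation of DOMP}\label{s:upper}
We want to factor each $z_\omega$ into two variables taken from a short list. The following labelling of a grid provides the factors.

\begin{lemma}\label{lem:label}
For $N\ge3$ there are maps $\alpha,\beta:\{0,\dots,N-1\}^2\to\{1,\dots,M\}$, with
\[
N\le M\le N\exp\bigl(O(\sqrt{\log N\log\log N})\bigr),
\]
such that any three points $w_r=(h_r,\tau_r)$, $r=0,1,2$, satisfying
\begin{equation}\label{eq:triple}
\alpha(w_1)=\alpha(w_0),\qquad\beta(w_2)=\beta(w_0),\qquad|\tau_1-\tau_2|\le|h_1-h_2|
\end{equation}
are equal. Both maps have circuits of size $(\log N)^{O(1)}$.
\end{lemma}
\begin{proof}
Put
\[
d=\bigl\lceil\sqrt{\log N/\log\log N}\,\bigr\rceil,\qquad b=2d(d+1)^2,\qquad q=2(d+1)^3,\qquad Q=b^d,
\]
and let $t$ be the least integer with $Q^t\ge N$. Write $0\le u<Q^t$ in base $Q$, and identify each digit $u^{(i)}$ with the vector in $\{0,\dots,b-1\}^d$ given by its expansion in base $b$. Define
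\[
\eta_i(u)=\sum_{0\le i'<i}q^{i'}u^{(i')}\in[0,q^i)^d,\qquad\eta=\eta_t,\qquad\theta(u)=\eta(\lfloor u/Q^3\rfloor).
\]
The map $\eta$ is injective. If $u^{(i-1)}\ne v^{(i-1)}$, then a coordinate in which these digits differ gives, in the Euclidean norm,
\begin{equation}\label{eq:gap}
\|\eta_i(u)-\eta_i(v)\|\ge q^{i-1}\Bigl(1-\frac{b-1}{q-1}\Bigr)>\frac{q^{i-1}}{d+1}.
\end{equation}

The \emph{colour} $\chi(h,\tau)$ consists of $\tau\bmod Q^3$ and, for $i=1,\dots,t$, the two numbers
\[
\lfloor\tau/Q^i\rfloor\bmod2\qquad\text{and}\qquad\bigl\lfloor q^{3-2i}\|\eta_i(h)\|^2\bigr\rfloor.
\]
Set
\[
\alpha(h,\tau)=\bigl(\chi(h,\tau),\ \eta(h)+\theta(\tau)\bigr),\qquad
\beta(h,\tau)=\bigl(\chi(h,\tau),\ \eta(h)-\theta(\tau)\bigr).
\]
There are at most $Q^3(2dq^3)^t$ colours. The values of each map can therefore be numbered, in mixed radix, by the integers up to $M=Q^3(2dq^3)^t(2q^t)^d$. We have $q^{td}=(1+1/d)^{td}Q^t\le e^tQN$ and $t\le1+\log N/(d\log b)$. Hence
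\[
\log(M/N)=O\Bigl(d\log(d+1)+\frac{\log N}{d}\Bigr)=O\bigl(\sqrt{\log N\log\log N}\bigr).
\]
Evaluating the maps takes $(\log N)^{O(1)}$ arithmetic operations on integers of $O(\log N)$ bits.

Now assume \eqref{eq:triple}. The three points have the same colour. Adding the two vector equations gives
\begin{equation}\label{eq:ap}
\eta(h_1)+\eta(h_2)-2\eta(h_0)=\delta,\qquad\text{where }\delta=\theta(\tau_2)-\theta(\tau_1).
\end{equation}
We show, for $i=t,t-1,\dots,0$, that the three numbers $\lfloor h_r/Q^i\rfloor$ coincide. For $i=t$ they are zero.

Suppose they coincide for some $i\ge1$. Then $|\tau_1-\tau_2|\le|h_1-h_2|<Q^i$. So $\lfloor\tau_1/Q^i\rfloor$ and $\lfloor\tau_2/Q^i\rfloor$ differ by at most one, and they are equal because they have the same parity. It follows that $\|\delta\|_\infty<q^{i-3}$; when $i\le3$, in fact $\delta=0$.

Let $x_r=\eta_i(h_r)$. The higher digits cancel in \eqref{eq:ap}, so $x_1+x_2-2x_0=\delta$. The common colour implies that the numbers $\|x_r\|^2$ differ by less than $q^{2i-3}$. Therefore
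\begin{align*}
\|x_1-x_0\|^2+\|x_2-x_0\|^2&=\|x_1\|^2+\|x_2\|^2-2\|x_0\|^2-2\langle x_0,\delta\rangle\\
&<(2+2d)q^{2i-3}=\Bigl(\frac{q^{i-1}}{d+1}\Bigr)^2.
\end{align*}
By \eqref{eq:gap} the three digits $h_r^{(i-1)}$ agree, which completes the induction.

Thus $h_0=h_1=h_2$. The vector equations now show that the three $\theta(\tau_r)$ agree, and hence so do the $\lfloor\tau_r/Q^3\rfloor$. The colour contains $\tau_r\bmod Q^3$, so $\tau_0=\tau_1=\tau_2$.
\end{proof}

To apply the lemma, let $s=\lceil\sqrt n\rceil$ and split the rank of a cell $\omega=(j,\ell,k)$ as
\begin{equation}\label{eq:split}
R_{j\ell}-1=ny+sf+g,\qquad0\le sf+g<n,\quad0\le g<s,
\end{equation}
with integers $y,f,g$. Then $0\le y<n$ and $0\le f<s$, and $(y,f,g,k)$ determines $\omega$. Among the cells used by one allocation, $y$ is a nondecreasing function of $k$.

\begin{thm}\label{th:upper}
For every cost matrix and every $p$, the polytope $\PP$ has a product formulation of order $n^{3/2}\exp\bigl(O(\sqrt{\log n\log\log n})\bigr)$.
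\end{thm}
\begin{proof}
Use Lemma \ref{lem:label} with $N=2n$. Associate with each cell the point and the two indices
\[
w(\omega)=(y+k,\ y-k+n),\qquad A(\omega)=\bigl(\alpha(w(\omega)),f\bigr),\qquad B(\omega)=\bigl(\beta(w(\omega)),g\bigr).
\]
For an allocation $a$, let $u,v\in\{0,1\}^{sM}$ indicate the values taken by $A$ and by $B$, respectively, on the cells used by $a$. We claim that
\begin{equation}\label{eq:product}
z_\omega(a)=u_{A(\omega)}v_{B(\omega)}\qquad\text{for every cell }\omega.
\end{equation}
If $a$ uses $\omega$, both sides equal one. Conversely, suppose the right side equals one. Then $a$ uses cells $\omega_1,\omega_2$ with $A(\omega_1)=A(\omega)$ and $B(\omega_2)=B(\omega)$. Since $(y_1-y_2)(k_1-k_2)\ge0$, we have
\[
|(y_1-y_2)-(k_1-k_2)|\le|(y_1-y_2)+(k_1-k_2)|.
\]
Lemma \ref{lem:label} shows that $\omega,\omega_1,\omega_2$ have the same $y$ and $k$. An allocation uses one cell in each position, so $\omega_1=\omega_2$. This cell shares both $f$ and $g$ with $\omega$, and so it is $\omega$. This proves \eqref{eq:product}.

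Append to the system of Lemma \ref{lem:system} circuits that compute $A$ and $B$ from the rank in each position. Two tabulations then produce $u$ and $v$. The total size is
\[
O(n^{3/2})+n(\log n)^{O(1)}+O(sM\log^3n).
\]
Apply Lemma \ref{lem:burer}, and let $\pi(\Phi)_\omega$ be the entry in the row of $u_{A(\omega)}$ and the column of $v_{B(\omega)}$. By \eqref{eq:product} this is a product formulation of $\PP$.
\end{proof}

The colours in Lemma \ref{lem:label} make the unwanted products vanish. If they only have to be small, convexity can replace the colours. The device is a monomial degeneration, as in \citet{Strassen}. A related relaxation of induced matchings appears in \citet{Yoshida}.

\begin{thm}\label{th:approx}
For every cost matrix, every $p$ and every $0<\varepsilon<1$ there are vectors $\tilde z(a)$ with $\|\tilde z(a)-z(a)\|_\infty\le\varepsilon$ whose convex hull has a product formulation of order $O(n^{3/2})$, with $\tilde z$ in place of $z$ in Definition \ref{def:form}. The implied constant does not depend on $\varepsilon$.
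\end{thm}
\begin{proof}
Let $(y_k,f_k,g_k)$ be the data \eqref{eq:split} of the cell used by $a$ in position $k$. The integers $h_k=y_k+k$ increase strictly and lie in $[1,2n)$. Define the positive integers
\[
G_k=\sum_{r\le k}(2h_r-1),\qquad F_k=2kh_k-G_k.
\]
Then
\[
F_i+G_k-2h_ik=
\begin{cases}
\sum_{i<r\le k}(2h_r-2h_i-1)\ge1&\text{if }i<k,\\
0&\text{if }i=k,\\
\sum_{k<r\le i}(2h_i-2h_r+1)\ge1&\text{if }i>k.
\end{cases}
\]
Take variables $u_{hf}$ and $v_{kg}$, at most $3ns$ in all. Set $u_{h_kf_k}=\varepsilon^{F_k}$ and $v_{kg_k}=\varepsilon^{G_k}$ for each $k$, and set the others to zero. For a cell $\omega$ with data $(y,f,g,k)$, put $h=y+k$ and
\[
\tilde z_\omega(a)=\varepsilon^{-2hk}u_{hf}v_{kg}.
\]
This is zero unless $g=g_k$ and $(h,f)=(h_i,f_i)$ for some $i$. In that case it equals one if $i=k$, which means that $a$ uses $\omega$, and it lies in $(0,\varepsilon]$ otherwise.

It remains to add $u$ and $v$ to the system of Lemma \ref{lem:system}. A circuit of size $n(\log n)^{O(1)}$ computes $h_k,f_k,g_k,F_k,G_k$ and tabulates the records $(f_k,F_k)$ by the key $h_k$. For each $h$, let $o_h$ be the occurrence bit and $(f^h,F^h)$ the tabulated record. Take binary variables $o_{hf}$ with $\sum_fo_{hf}=o_h$ and $\sum_ff\,o_{hf}=f^h$. If $b_r$ are the binary digits of $F^h$, then
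\[
\varepsilon^{F^h}=\prod_r\bigl(1-(1-\varepsilon^{2^r})b_r\bigr).
\]
This is computed with $O(\log n)$ products of a binary variable and a variable in $[0,1]$. One more such product gives each $u_{hf}=o_{hf}\varepsilon^{F^h}$. The $v_{kg}$ are obtained in the same way. The total size is $O(n^{3/2})$, and Lemma \ref{lem:burer} applies.
\end{proof}

\section{Lower bounds on the order of a reformulation}\label{s:lower}
In this section the cost matrix is arbitrary, $n/3\le p\le2n/3$, and $n$ exceeds a sufficiently large absolute constant. We first show that there is a large supply of allocations, whatever the ranking.

A \emph{partial allocation} is a set of off-diagonal pairs $(j,\ell)$ with distinct clients, in which no site is both a client and a facility. One with $n-p$ pairs becomes an allocation when the remaining $p$ sites serve themselves. Those sites occupy the first $p$ positions.

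\begin{lemma}\label{lem:fill}
Let $E_1,E_2,E_3$ be disjoint sets of off-diagonal pairs, let $T\subset S$ have at most five elements, and let $n_i$ be integers with $0\le n_i\le\max\{0,|E_i|/n-17\}$. Then there is a partial allocation that involves no site of $T$ and consists of exactly $n_i$ pairs from each $E_i$.
\end{lemma}
\begin{proof}
Remove from $E_i$ the at most $10n$ pairs involving $T$, and call the result $E_i'$. For $\ell\notin T$, let $b_\ell\in\mathbb R^3$ count the pairs with facility $\ell$ in $E_1',E_2',E_3'$. The mean $\bar b$ of these vectors satisfies $\bar b_i\ge|E_i|/n-10$. By Carath\'eodory's theorem, $\bar b$ is a convex combination $\sum_{\ell\in F}\mu_\ell b_\ell$ with $F\subset S\setminus T$ and $|F|\le4$.

Consider the polytope of vectors $x\ge0$, indexed by $(S\setminus T)\times F$, such that
\[
\sum_{\ell\in F}x_{j\ell}=1\quad(j\notin T),\qquad\sum_{(j,\ell)\in E_i',\ \ell\in F}x_{j\ell}=\bar b_i\quad(i=1,2,3).
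\]
It contains the point $x_{j\ell}=\mu_\ell$. A vertex has at most $|S\setminus T|+3$ nonzero coordinates, so at most three of its clients are fractional. Discard these clients and the clients in $F$. The remaining pairs with $x_{j\ell}=1$ form a partial allocation with at least $\bar b_i-7$ pairs in $E_i$. Keep $n_i$ of them for each $i$, and no other pairs.
\end{proof}

Let $\rho=1-p/n\in[1/3,2/3]$. For a cell $\omega=(j,\ell,k)$ put
\[
\gamma(\omega)=R_{j\ell}/n,\qquad\sigma(\omega)=k-p-\rho\gamma(\omega).
\]
Thus $\sigma$ measures how far the position is from the one expected if the used ranks were evenly spread. Call $\omega$ \emph{central} if $n/3\le\gamma\le2n/3$ and $0\le\sigma<n/10$. These conditions imply $j\ne\ell$ and
\begin{equation}\label{eq:room}
\frac n9\le k-p\le\gamma-\frac n{90},\qquad\frac n{90}\le n-k\le n-\gamma-\frac n9.
\end{equation}
In particular they imply $1\le k\le n$. So the set $\Gamma$ of central cells has $(1+o(1))n^3/30$ elements.

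There are $n\gamma-n-1$ off-diagonal pairs of smaller rank than a central cell, and $n^2-n\gamma$ of larger rank. By \eqref{eq:room}, Lemma \ref{lem:fill} allows us to request $k-p-1$ pairs of the first kind and $n-k$ of the second.

\begin{thm}\label{th:dim}
For every cost matrix, $n/3\le p\le2n/3$ and sufficiently large $n$, each completely positive formulation of $\PP$ has order at least $n^{3/2}/4$.
\end{thm}
\begin{proof}
The ranks of the central cells with a given position $k$ form an interval of integers. Let $\omega,\omega'$ be two such cells, with ranks $r$ and $r+1$. Lemma \ref{lem:fill} gives a partial allocation that avoids their sites and has $k-p-1$ pairs of rank below $r$ and $n-k$ pairs of rank above $r+1$. Complete it with the pair of $\omega$, or with the pair of $\omega'$. On the coordinates in $\Gamma$, the two resulting vectors $z(a)$ differ by the difference of the unit vectors of $\omega$ and $\omega'$.

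These differences are linearly independent, so $\dim\PP\ge|\Gamma|-n$. A formulation of order $m$ therefore has $m(m+1)/2\ge(1-o(1))n^3/30$.
\end{proof}

Affinely independent points stay independent under small perturbations. So in this range of $p$ the order in Theorem \ref{th:approx} is optimal up to a constant, once $\varepsilon$ is small enough in terms of $n$.

To go beyond the dimension count, we need to know which cells can be used together. Call two central cells \emph{free} if their pairs have no site in common and
\[
|\gamma(\omega_1)-\gamma(\omega_2)|\ge3|\sigma(\omega_1)-\sigma(\omega_2)|+51.
\]

\begin{lemma}\label{lem:free}
The following hold for central cells.
\begin{enumerate}
\item[(i)] If $\omega_0\ne\omega_1$, some allocation uses $\omega_1$ but not $\omega_0$.
\item[(ii)] If $\omega_1,\omega_2$ are free and $\omega_0\notin\{\omega_1,\omega_2\}$, some allocation uses $\omega_1$ and $\omega_2$ but not $\omega_0$.
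\item[(iii)] Given $\omega_1$ and $t\ge1$, at most $339t^2n$ cells $\omega_2$ with $|\sigma(\omega_1)-\sigma(\omega_2)|\le t$ fail to form a free pair with $\omega_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (ii), assume $\Delta=\gamma(\omega_2)-\gamma(\omega_1)>0$. The positions satisfy $k_2-k_1=\rho\Delta+\sigma(\omega_2)-\sigma(\omega_1)$, so
\[
16\le k_2-k_1-1\le\Delta-18.
\]
Let $E_1,E_2,E_3$ be the off-diagonal pairs with ranks strictly below, between and above those of $\omega_1,\omega_2$. Then $|E_2|=n\Delta-1$. Let $T$ consist of the four sites of $\omega_1,\omega_2$ and the client of $\omega_0$. Apply Lemma \ref{lem:fill} with
\[
(n_1,n_2,n_3)=(k_1-p-1,\ k_2-k_1-1,\ n-k_2),
\]
and add the pairs of $\omega_1$ and $\omega_2$. This gives a partial allocation with $n-p$ pairs, and hence an allocation using both cells. The client of $\omega_0$ either serves itself or is the client of $\omega_1$ or $\omega_2$. In both cases $\omega_0$ is not used.

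Part (i) is the same argument with one prescribed cell and $E_2=\emptyset$.

For (iii), at most $4n$ pairs share a site with $\omega_1$. At most $108tn+1$ pairs have rank within $n(3t+51)$ of the rank of $\omega_1$. For each of these at most $113tn$ pairs, at most $2t+1\le3t$ positions meet the condition on $\sigma$.
\end{proof}

The next lemma is the main step. It concerns graphs with labelled edges in which the first and last edges of a walk of length three rarely have similar labels. Such graphs must be sparse.

\begin{lemma}\label{lem:entropy}
Let a simple bipartite graph have $m$ vertices on each side and $N\ge1$ edges, each labelled by a binary word of length $L$. Let $T_i$ count the triples $(\omega_0,\omega_1,\omega_2)$ of edges, not necessarily distinct, such that $\omega_1$ has the same left end as $\omega_0$, $\omega_2$ has the same right end as $\omega_0$, and the labels of $\omega_1,\omega_2$ agree in their first $i$ letters. Suppose that $\kappa\ge1$ and
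\[
T_i\le\kappa N^24^{-i},\qquad i=0,\dots,L.
\]
Then $K=\kappa m^2/N$ satisfies $L<(8\log K+1)(\log_2K+11)$.
\end{lemma}
\begin{proof}
Note that $K\ge1$. Let $\deg_I(v)$ count the edges at $v$ whose label begins with the word $I$. Choose an edge $(A,B)$ uniformly at random, and let $I_i$ be the first $i$ letters of its label. Define
\[
\xi_i=\frac{2^im}{N}\deg_{I_i}(A),\qquad\zeta_i=\frac{2^im}{N}\deg_{I_i}(B),\qquad
Y_i=\frac{4^im^2}{N^2}\sum_{|I|=i}\deg_I(A)\deg_I(B).
\]
The pair $(A,I_i)$ takes at most $2^im$ values, and it takes the value $(v,I)$ with probability $\deg_I(v)/N$. Hence $\EE[1/\xi_i]\le1$, and likewise $\EE[1/\zeta_i]\le1$. Also $\xi_i\zeta_i\le Y_i$ and $\EE Y_i=4^im^2T_i/N^3\le K$. By Jensen's inequality, the potential $\psi_i=\EE\log(\xi_i\zeta_i)$ satisfies
\begin{equation}\label{eq:potential}
0\le\psi_i\le\log K.
\end{equation}

Put $w=\lceil\log_2(864K)\rceil$. We show that $\psi_{i+w}\ge\psi_i+1/8$ whenever $i+w\le L$. Consider the two random probability distributions on words $J$ of length $w$ given by
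\[
\mu(J)=\frac{\deg_{I_iJ}(A)}{\deg_{I_i}(A)},\qquad\nu(J)=\frac{\deg_{I_iJ}(B)}{\deg_{I_i}(B)}.
\]
The next $w$ letters of the label have law $\mu$ given $(A,I_i)$, and law $\nu$ given $(B,I_i)$. Write $\upsilon$ for the uniform distribution on these words and $\KL$ for relative entropy. Conditioning the two logarithms in $\psi$ separately gives
\begin{equation}\label{eq:increment}
\psi_{i+w}-\psi_i=\EE\bigl[\KL(\mu\|\upsilon)+\KL(\nu\|\upsilon)\bigr].
\end{equation}

By Markov's inequality, with probability at least $1/2$ we have $\xi_i\ge1/6$, $\zeta_i\ge1/6$ and $Y_{i+w}\le6K$ simultaneously. On this event,
\[
\sum_J\mu(J)\nu(J)\le\frac{4^{-w}Y_{i+w}}{\xi_i\zeta_i}\le216K\,4^{-w}.
\]
The Cauchy--Schwarz inequality then gives
\[
\sum_J\min\{\mu(J),\nu(J)\}\le\sum_J\sqrt{\mu(J)\nu(J)}\le\sqrt{216K\,2^{-w}}\le\frac12.
\]
So $\mu$ and $\nu$ are at total variation distance at least $1/2$. Their distances $d_1,d_2$ from $\upsilon$ satisfy $d_1+d_2\ge1/2$. By Pinsker's inequality, the bracket in \eqref{eq:increment} is at least $2d_1^2+2d_2^2\ge1/4$ on this event. It is always nonnegative, so the increment is at least $1/8$.

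With \eqref{eq:potential} this gives $\lfloor L/w\rfloor\le8\log K$. Since $w\le\log_2K+11$, the lemma follows.
\end{proof}

\begin{thm}\label{th:lower}
For every cost matrix, $n/3\le p\le2n/3$ and sufficiently large $n$, each product formulation of $\PP$ has order at least $n^{3/2}\exp\bigl(\frac19\sqrt{\log n}\bigr)$.
\end{thm}
\begin{proof}
Let the order be $m$. We may assume $m\le n^2$. Let $(A(\omega),B(\omega))$ be the entry from which $z_\omega$ is read, and let $\phi^a(\phi^a)^T$ be a rank-one lift of $z(a)$. Then
\begin{equation}\label{eq:support}
a\text{ uses }\omega\quad\Longleftrightarrow\quad\phi^a_{A(\omega)}\ne0\ \text{ and }\ \phi^a_{B(\omega)}\ne0.
\end{equation}
Form a bipartite graph on two copies of $\{1,\dots,m\}$, with an edge $(A(\omega),B(\omega))$ for each $\omega\in\Gamma$. By \eqref{eq:support} and Lemma \ref{lem:free}(i), distinct cells give distinct edges. The number of edges is thus $N=|\Gamma|\ge n^3/31$. Label each edge with the first $L=\lfloor\frac12\log_2n\rfloor$ binary digits of $10\sigma(\omega)/n\in[0,1)$.

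Consider a triple counted by $T_i$. At most $2Nm$ triples have $\omega_0\in\{\omega_1,\omega_2\}$. For any other triple, \eqref{eq:support} shows that every allocation using $\omega_1$ and $\omega_2$ also uses $\omega_0$. By Lemma \ref{lem:free}(ii), the cells $\omega_1,\omega_2$ are not free. Their labels give $|\sigma(\omega_1)-\sigma(\omega_2)|\le n2^{-i}$. They also determine $\omega_0$, which is the edge $(A(\omega_1),B(\omega_2))$. Using Lemma \ref{lem:free}(iii) and $m\le n^2\le n^34^{-i}$, we obtain
\[
T_i\le339Nn^34^{-i}+2Nm\le341Nn^34^{-i}\le11000\,N^24^{-i}.
\]

Lemma \ref{lem:entropy} applies with $\kappa=11000$. Multiplying its conclusion by $\log2$ gives
\[
\tfrac12\log n\le8(\log K)^2+O(\log K+1).
\]
Hence $\log K\ge(\frac14-o(1))\sqrt{\log n}$, and
\[
m=\sqrt{KN/\kappa}\ge n^{3/2}\exp\Bigl(\bigl(\tfrac18-o(1)\bigr)\sqrt{\log n}\Bigr).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{s:remarks}
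For every cost matrix and $n/3\le p\le2n/3$, the least order of a completely positive formulation of $\PP$ is $n^{3/2+o(1)}$. For product formulations it is $n^{3/2}\exp((\log n)^{1/2+o(1)})$. The bounds are asymptotic and their constants are large, so we claim no computational advantage.

The interaction costs of \citet{Puerto} do not admit the same saving. Once the open facilities are fixed, the other $n-p$ clients choose among them independently. In our range of $p$ the products $X_{j\ell}X_{j'\ell'}$ therefore span a space of dimension $\Omega(n^4)$. A matrix from which they can all be read linearly must have order $\Omega(n^2)$.

Two gaps remain. The exponents in Theorems \ref{th:upper} and \ref{th:lower} differ by a factor of order $\sqrt{\log\log n}$. We also do not know whether an exact formulation of $\PP$ that is not a product formulation can have order $O(n^{3/2})$. By Theorem \ref{th:approx}, a proof that it cannot would have to fail under arbitrarily small perturbations of the vertices.

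\end{document}
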